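# How Many QoS Constraints Can Be Enforced in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract**— Approximation algorithms for routing with K additive Quality-of-Service (QoS) constraints typically enforce one constraint and relax the rest. We ask how many constraints can be enforced when K is part of the input and some path is known to satisfy all of them. Suppose that this path has relative slack ε ≥ 0 in every constraint but the first. An averaging argument enforces more than εK constraints in polynomial time. We show that this is close to the limit, even if the other constraints may be violated arbitrarily. For constant 0 < ε < 1/2, it is NP-hard to exceed the fraction ε/(1 − ε) by any constant. For ε ≥ K^(−α) with α < 1 fixed, εK is optimal up to a factor polylogarithmic in K, unless FPT = W[1]. Under the same assumption, no polynomial time algorithm enforces more than 2^(O(√(log K log log K))) = K^(o(1)) constraints on every feasible instance. All lower bounds hold on series-parallel networks.

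**Index Terms**— QoS routing, multiple additive constraints, exactly enforced constraints, hardness of approximation.

## 1. INTRODUCTION

A QoS request specifies a source, a destination, and upper bounds on K additive path parameters such as delay and cost. Deciding whether some path meets all the bounds is NP-hard already for K = 2 [17]. The usual response is to enforce one bound and approximate the others. For K = 2, this leads to the approximation schemes of Hassin [9] and of Lorenz and Raz [13].

Xue, Zhang, Tang and Thulasiraman [18] carried this approach to every constant K. Their algorithms enforce the first constraint and approximate the remaining K − 1. They also studied a tightened problem, DMCPε, in which every bound but the first is multiplied by 1 − ε. If DMCPε is feasible on a network with n vertices and m edges, they enforce all K original constraints in O(m(n/ε)^(K−1)) time. Thus one constraint can be enforced cheaply, and all of them can be enforced given slack and time exponential in K. This leaves open how many can be enforced in time polynomial in K.

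Later work has mostly addressed the running time or the size of the worst violation. For fixed K, Ashvinkumar [3] approximates all the parameters within 1 + ε in near-linear time. For unbounded K, Li, Xu and Zhang [12] bound the worst violation by a polylogarithmic factor in quasi-polynomial time. Carlson, Makarychev and Mosenzon [6] proved a nearly matching hardness result.

The work closest to our question concerns approximate Pareto sets. Herzel et al. [10] studied sets that are exact in one objective. For fixed K, Bazgan et al. [5] showed that polynomial-size sets can be exact in ⌈K/2⌉ objectives, and in general in no more. The same number arises from duplicating the two constraints of an NP-hard instance, which shows that enforcing more than ⌈K/2⌉ constraints is NP-hard. We know of no stronger earlier bound for feasible instances. Amaldi and Kann [1] proved strong hardness results for maximum feasible subsystems over discrete variables, but without a promise that the whole system is satisfiable.

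We show that the answer is governed by the slack and can be far below K/2. Our results are as follows.

1. If DMCPε is feasible, where 0 ≤ ε < 1, then more than εK constraints, including the first, can be enforced in polynomial time. This is a simple variant of an algorithm in [18], and it serves as our benchmark.
2. For constant ε ∈ (0, 1/2) and ξ > 0, it is NP-hard to enforce more than (ε/(1 − ε) + ξ)K constraints.
3. Unless FPT = W[1], no polynomial time algorithm enforces more than εK(log K)^(O(d)) constraints, where ε ≥ 2/K and d = ⌈log K/log(εK)⌉. If only feasibility is promised, the limit is therefore 2^(O(√(log K log log K))).

The third result is the main one. It says that, on feasible instances, enforcing a single constraint is optimal up to a factor K^(o(1)).

The proof starts from the hashing technique of Marx [14] and passes it through an extractor, in the spirit of Umans's use of dispersers [16]. This gives instances in which either nearly all constraints can be met or nearly none. The new step is a system of refunds that makes the good instances completely feasible while giving almost nothing to the bad ones. Its way of pushing losses onto a few outcomes resembles the doubling strategy in betting and the voting puzzle of Aspnes et al. [4].

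Section 2 defines the problem, and Section 3 collects the building blocks. Section 4 gives the algorithm. Sections 5 and 6 prove the lower bounds, and Section 7 concludes.

## 2. DEFINITIONS AND NOTATIONS

A network is a directed graph G with n vertices, m edges, a source s and a destination t. Each edge e has nonnegative weights ω_1(e), …, ω_K(e), and ω_k(π) is the sum of ω_k over the edges of a path π. Given positive bounds W_1, …, W_K, a path π *meets* constraint k if ω_k(π) ≤ W_k. The integer K ≥ 2 is part of the input. Logarithms have base 2.

The first definition is from [18], except that we allow ε = 0.

**Definition 2.1 (DMCPε):** INSTANCE: A network, bounds W_1, …, W_K, and a slack ε ∈ [0, 1). QUESTION: Does some s–t path π have ω_1(π) ≤ W_1 and ω_k(π) ≤ (1 − ε)W_k for all k ≥ 2? □

If the answer is yes, DMCPε is *feasible*. We study the following enforcement problem.

**Definition 2.2 (EMCPε):** INSTANCE: A network and bounds for which DMCPε is promised to be feasible. PROBLEM: Find an s–t path that meets as many of the K constraints as possible. □

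The algorithm chooses which constraints to meet, and it may violate the others by any amount. An algorithm for EMCP₀ is also an algorithm for EMCPε, for every ε.

As an example, let K = 4 and let all bounds equal 10. Join s to t by two edges with weights (10, 8, 8, 8) and (10, 0, 11, 11). The first edge makes DMCPε feasible for ε ≤ 0.2. The second has the smaller total weight but meets only two constraints. Our hard instances exaggerate this effect: a path can gain a great deal on a few constraints while losing slightly on all the others.

A network is *series-parallel* if it is built from single edges by series and parallel composition. We allow parallel edges, since they can be removed by subdivision. In a series-parallel network, every simple undirected s–t path follows the edge directions. Our lower bounds therefore apply to undirected networks too.

We write F_q for the field with q elements and call the elements of F_q² *points*. A polynomial f over F_q is also viewed as the set of its q points (x, f(x)).

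**TABLE 1. NOTATION FOR SECTIONS 3 AND 6**

| Symbol | Meaning |
|---|---|
| X, N, p | clique instance, its number of vertices, its number of classes |
| a | ⌈√(log N)⌉; the reduction has K = 2^a constraints |
| B | spreading network |
| μ_ρ | mass that a path ρ of B places on points |
| T | bound on the number of points used by the path of a clique |
| σ, d | context, and the largest size of a context |
| S, M | number of refund stages, and ratio between successive refunds |

## 3. KNOWN RESULTS, POLYNOMIALS, AND SPREADING NETWORKS

### A. Results from the Literature

We use four published results.

**Lemma 3.1 ([18, Theorem 4.1]):** Suppose that each edge has a nonnegative delay and cost, and that some s–t path obeys a given delay bound. For any η > 0, the algorithm FPTAS-DCLC finds such a path whose cost is at most 1 + η times the minimum, in O(mn log log log n + mn/η) time. □

A Label Cover instance consists of a bipartite graph with sides U and V, alphabets Σ_U and Σ_V, and a map φ_e: Σ_V → Σ_U for each edge e. A labeling λ satisfies e = (u, v) if φ_e(λ(v)) = λ(u).

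**Lemma 3.2 ([2], [15]):** For every γ > 0, it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a γ fraction. This holds with alphabet sizes that depend only on γ, and with all vertices of U having the same degree. □

In Multicolored Clique, the vertices of a graph are partitioned into p ≥ 2 classes. The task is to decide whether there is a clique with one vertex in each class.

**Lemma 3.3 ([7]):** Unless FPT = W[1], Multicolored Clique on N vertices cannot be solved in g(p)N^(O(1)) time for any computable function g. □

The assumption FPT ≠ W[1] follows from the Exponential Time Hypothesis.

**Lemma 3.4 ([8, Theorem 1.5]):** There is a constant c with the following property. For all integers h ≥ 4ℓ ≥ 4 and all γ ∈ (0, 1/2], there is a polynomial time computable map

Ext: {0,1}^h × {1, …, D} → {0,1}^(2ℓ), with D ≤ (h/γ)^c.

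If a random string v takes each value with probability at most 2^(−4ℓ), and j is uniform and independent of v, then Ext(v, j) is within total variation distance γ of uniform. □

### B. Polynomials and Small Point Sets

The next lemma is a form of the Johnson bound. Its proof is in Appendix A.

**Lemma 3.5:** Let a ≥ 1 be an integer, let q ≥ 4 be a power of two, and let Z be a set of at most q²/(16a) points. Then fewer than q polynomials of degree less than a have q/4 or more points in Z. □

### C. Spreading Networks

Suppose that each edge e of a network B places a mass μ_e(y) ≥ 0 on each point y. For a source-destination path ρ and a set Y of points, let μ_ρ(Y) be the total mass that the edges of ρ place on Y.

In the network below, a clique allows the mass to be concentrated on a few points. Without a clique, every path spreads mass over nearly the whole plane. The proof is in Appendix B.

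**Lemma 3.6:** There are integer constants a₀ ≥ 16 and b ≥ 1 with the following property. Let X be a Multicolored Clique instance with N vertices and p classes, and let a = ⌈√(log N)⌉. Assume that a ≥ max{a₀, p}, and let q be a power of two with 4 ≤ q ≤ 2^a.

In N^(O(1)) time, one can either conclude that X has no multicolored clique, or construct a series-parallel network B, masses μ_e, and a positive integer T with 16p²T ≤ a^b, such that:

- **(i)** Every source-destination path has total mass 1. All masses are multiples of 1/R for one integer R ≤ 2^(10a).
- **(ii)** If X has a multicolored clique, some source-destination path places all its mass on at most T points.
- **(iii)** Otherwise, every source-destination path ρ has at most q²/(16a) *thin* points, where y is thin if μ_ρ(y) < 1/(4p²q²). □

## 4. ENFORCING MORE THAN εK CONSTRAINTS

Algorithm 1 follows Algorithm 4 of [18]. It combines the weights by their sum, as Jaffe [11] did, where [18] uses their maximum.

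**Algorithm 1** SUM-EMCP(G, s, t, K, W, ω)

1. Give each edge e the delay ω_1(e) and the cost κ(e) := Σ_{k=2}^{K} ω_k(e)/W_k.
2. Run FPTAS-DCLC with delay bound W_1 and η := 1/(K − 1).
3. Output the resulting path π.

The algorithm does not need to know ε. It keeps the sum of the normalized weights small, so that not too many of them can exceed 1.

**Theorem 4.1:** Suppose that DMCPε is feasible, where 0 ≤ ε < 1. In O(mn log log log n + mnK) time, Algorithm 1 finds a path that meets more than εK constraints, including the first. Moreover, ω_k(π) ≤ K·W_k for every k. □

PROOF. The promised path obeys the delay bound and costs at most (1 − ε)(K − 1). By Lemma 3.1, the output satisfies ω_1(π) ≤ W_1 and

Σ_{k=2}^{K} ω_k(π)/W_k ≤ (1 + η)(1 − ε)(K − 1) = (1 − ε)K.  (4.1)

Every term is nonnegative, and each violated constraint contributes more than 1. Hence fewer than (1 − ε)K constraints are violated. The bound on ω_k(π) also follows from (4.1), and the running time follows from Lemma 3.1. ∎

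## 5. A LOWER BOUND FOR CONSTANT SLACK

We first show that the fraction ε in Theorem 4.1 is optimal to first order as ε → 0.

**Theorem 5.1:** Fix a rational ε ∈ (0, 1/2) and any ξ > 0. On series-parallel networks, it is NP-hard to distinguish the following two cases:

- DMCPε is feasible.
- Every s–t path meets at most (ε/(1 − ε) + ξ)K constraints. □

PROOF. Let τ = ε/(1 − ε), which is less than 1. Choose a rational θ ∈ (0, ξ/2] with τ + θ < 1, and write τ + θ = i/j with positive integers i and j. Take a Label Cover instance from Lemma 3.2 with γ = 2ξθ². Let Δ be the degree of the vertices of U.

Create one constraint for each pair (u, χ), where u ∈ U and χ is a map from Σ_U to {1, …, j}. We say that χ *marks* a label x if χ(x) ≤ i. Every bound is W = 1 + τ = 1/(1 − ε). The number of constraints is linear in |U|.

The network is a series of bundles of parallel edges. There is one bundle for each vertex of U ∪ V, with one edge for each label of that vertex. Thus s–t paths correspond to labelings. The weights in constraint (u, χ) are as follows.

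- The edge that gives u the label x has weight 1 if x is unmarked, and weight 0 otherwise.
- The edge that gives v ∈ V the label x′ has weight 1/Δ for each Label Cover edge e = (u, v) such that φ_e(x′) is marked.
- All other edges have weight 0.

For a labeling λ, let P_u be the distribution of φ_e(λ(v)) over a uniformly random edge e = (u, v) at u. The path of λ has weight

1[λ(u) is unmarked] + P_u(marked labels)  (5.1)

in constraint (u, χ).

If λ satisfies every edge, then P_u is concentrated on λ(u). So (5.1) equals 1 = (1 − ε)W in every constraint, and DMCPε is feasible.

Now suppose that every labeling satisfies at most a γ fraction of the edges, and fix any λ. Relabeling each u with the most likely value of P_u shows that the average over u of max_x P_u(x) is at most γ.

For a uniformly random χ, the labels are marked independently with probability τ + θ. So P_u(marked labels) has mean τ + θ, and its variance is at most

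(1/4) Σ_x P_u(x)² ≤ (1/4) max_x P_u(x).

By (5.1), a constraint is met only if λ(u) is marked or P_u(marked labels) ≤ τ. Chebyshev's inequality, averaged over u, bounds the fraction of constraints met by

τ + θ + γ/(4θ²) ≤ τ + ξ. ∎

Taking ε and ξ small shows that no constant fraction of the constraints of a feasible instance can be enforced in polynomial time, unless P = NP.

## 6. LOWER BOUNDS FOR SMALL SLACK AND FOR NO SLACK

### A. The Refund Network

Let X, p, a and q be as in Lemma 3.6, and let B, μ and T be its output. Put

K = 2^a and L = a^b.

Write q = 2^ℓ, and let d ≥ 1 be an integer. We assume that

q ≥ 4a and q^d ≤ K.  (6.1)

In particular, d ≤ a ≤ q/4.

The constraints are indexed by polynomials. Cut a string of a bits into blocks of ℓ bits, padding the last block with zeros if needed. Read the blocks as coefficients in F_q, starting with the constant term. This gives a family 𝓕 of K distinct polynomials of degree less than a.

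A *context* is a set of at most d points with distinct first coordinates. By (6.1), the d lowest coefficients of a member of 𝓕 range freely over F_q. By interpolation, a context of size d is therefore contained in exactly K/q^d members of 𝓕.

Algorithm 2 builds the network. In it, 1[σ ⊆ f] is 1 if f passes through every point of σ, and 0 otherwise.

**Algorithm 2** REFUND(B, μ, T, p, q, d, 𝓕)

1. Set M := 16p²q and S := T^d.
2. For each context σ with |σ| < d, let B_σ be a copy of B with the weights

   ω_f(e) := 1[σ ⊆ f] · M^(|σ|+1) · μ_e(f ∖ σ), for f ∈ 𝓕.
3. For each nonempty context σ, form the *branch* of σ. It begins with one edge of weights

   ω_f := M^d − 1[σ ⊆ f] · M^|σ|, for f ∈ 𝓕.

   If |σ| < d, this edge is followed by B_σ. If |σ| = d, it is the whole branch.
4. Form a *refund stage* as the parallel composition of all the branches and one *idle edge*. The idle edge has weight M^d in every constraint.
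5. Let G be the series composition of B_∅, called stage 0, and S copies of the refund stage.
6. Output G, with the bound W := S·M^d + 1 for every constraint.

All weights are nonnegative, and G is series-parallel. We have S ≤ a^(ba), and there are at most q^(2d) ≤ K² nonempty contexts. So the construction takes N^(O(1)) time.

To see the idea, regard M^d as the standard price of a refund stage. Stage 0 adds a surcharge to every polynomial through a point that receives mass. A later stage can refund all polynomials through a chosen point. To obtain the refund, the path must cross B again, and the refunded polynomials are now surcharged at M times the previous rate.

A path that knows a clique always uses the same T points. It moves the surcharge to the polynomials through two of these points, then three, and so on. At d points the refund is unconditional. Without a clique, each conditional refund costs almost every recipient more than it returns, and the unconditional refunds reach few constraints.

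**Lemma 6.1:** The output of Algorithm 2 has W ≤ 2(Lq)^d, and the following hold.

- **(i)** If X has a multicolored clique, some s–t path π has ω_f(π) ≤ W − 1 for every f ∈ 𝓕.
- **(ii)** Otherwise, every s–t path meets at most L^d · max{q, K/q^d} constraints. □

PROOF. We have S·M^d = (16p²Tq)^d ≤ (Lq)^d, which gives the bound on W.

(i) By Lemma 3.6, B has a path ρ whose mass lies on a set Y of at most T points. The set Y has at most T^d = S nonempty subsets of size at most d. Assign each nonempty context σ ⊆ Y to its own refund stage, and let π take the branch of σ there. Let π take the idle edge in the remaining refund stages. In every copy of B that it enters, including stage 0, let π follow ρ.

Fix f ∈ 𝓕 and put Y_f = Y ∩ f. Every subset of Y_f of size at most d is a context. Since all the mass lies on Y,

ω_f(π) − S·M^d = Σ_{σ ⊆ Y_f, |σ| < d} M^(|σ|+1) μ_ρ(Y_f ∖ σ) − Σ_{σ ⊆ Y_f, 1 ≤ |σ| ≤ d} M^|σ|.  (6.2)

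Expand the first sum over the points y ∈ Y_f ∖ σ, and group its terms by the set σ′ = σ ∪ {y}. The terms belonging to σ′ add up to M^|σ′| μ_ρ(σ′). Hence

ω_f(π) − S·M^d = Σ_{σ′ ⊆ Y_f, 1 ≤ |σ′| ≤ d} M^|σ′| (μ_ρ(σ′) − 1) ≤ 0,  (6.3)

because ρ has total mass 1. This proves (i).

(ii) Fix an s–t path π. For each stage we define a set of *exceptional* constraints.

- If π takes the idle edge, no constraint is exceptional.
- If π takes the branch of a context σ of size d, the K/q^d polynomials that contain σ are exceptional.
- Otherwise π crosses some B_σ along a path ρ. This case includes stage 0. A polynomial is exceptional if at least q/4 of its points are thin for ρ. By Lemmas 3.6(iii) and 3.5, there are fewer than q of these.

There are S + 1 ≤ L^d stages. It therefore suffices to show that π violates every constraint f that is exceptional in no stage.

Suppose that π crosses B_σ along ρ, and that σ ⊆ f. Of the q points of f, fewer than q/4 are thin, and fewer than d ≤ q/4 belong to σ. Thus

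μ_ρ(f ∖ σ) ≥ (q/2) · 1/(4p²q²) = 2/M.  (6.4)

Taking σ = ∅ shows that stage 0 contributes at least 2 to ω_f(π).

Now consider a refund stage. If π takes the idle edge, or a branch with σ ⊄ f, the stage contributes exactly M^d. If π takes a branch with σ ⊆ f, then |σ| < d because f is not exceptional. By (6.4), the stage then contributes at least

M^d − M^|σ| + M^(|σ|+1) · (2/M) > M^d.

Summing over the stages gives ω_f(π) ≥ S·M^d + 2 > W. ∎

### B. The Main Theorem

It remains to choose q and d to match the slack.

**Theorem 6.2:** There is an absolute constant C with the following property. Let ε = ε(K) be rational and computable in time polynomial in K, with 2/K ≤ ε < 1 for all large K. Put d = ⌈log K/log(εK)⌉. Unless FPT = W[1], no polynomial time algorithm for EMCPε meets more than

εK · (log K)^(Cd)  (6.5)

constraints on all instances with sufficiently large K. This holds even for series-parallel networks with equal bounds and with integer weights at most K^11. □

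PROOF. Let C = 2b + 1, and suppose that such an algorithm exists. We use it to solve Multicolored Clique.

Given an instance X, let a = ⌈√(log N)⌉ and K = 2^a. Suppose that a is less than p, or less than a sufficiently large constant. Then N is bounded by a computable function of p, and we use exhaustive search. From now on, assume that neither holds.

The problem EMCPε has instances for every K, and no path meets more than K constraints. So the assumed guarantee forces (6.5) to be less than K. That is,

a^(Cd) < 1/ε.  (6.6)

Let q be the largest power of two such that

2(Lq)^d ≤ 1/ε.  (6.7)

Let q₀ be the power of two in [4a, 8a). Then 2(Lq₀)^d ≤ (16aL)^d ≤ a^(Cd). By (6.6), q therefore exists and q ≥ 4a. Also q^d ≤ 1/ε ≤ K, so (6.1) holds.

The definition of d and the maximality of q give, respectively,

q ≤ K^(1/d) ≤ εK and K/q^d < 2(2L)^d · εK.  (6.8)

Apply Lemma 3.6. Unless it already reports that there is no clique, apply Algorithm 2.

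Suppose that X has a multicolored clique. By Lemma 6.1 and (6.7), W ≤ 1/ε, so W − 1 ≤ (1 − ε)W. Lemma 6.1(i) then shows that DMCPε is feasible.

Suppose that X has none. By Lemma 6.1(ii) and (6.8), the number of constraints met by any path is at most

2(2L²)^d · εK ≤ a^((2b+1)d) · εK,

which equals (6.5).

Run the assumed algorithm for its polynomial time bound. Accept X exactly when the algorithm returns a path that meets more constraints than (6.5). This decides X in N^(O(1)) time, so FPT = W[1] by Lemma 3.3.

Finally, all weights and bounds are multiples of 1/R and are at most W ≤ K. Multiplying them by R ≤ K^10 gives integers that are at most K^11. ∎

**Corollary 6.3:** Unless FPT = W[1], the following hold, even on series-parallel networks.

- **(i)** Fix α ∈ (0, 1), and let ε(K) ≥ K^(−α) be as in Theorem 6.2. No polynomial time algorithm for EMCPε guarantees more than εK(log K)^(C⌈1/(1−α)⌉) constraints for all large K.
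- **(ii)** There is a constant C′ such that no polynomial time algorithm for EMCP₀ guarantees more than 2^(C′√(log K log log K)) constraints for all large K. □

PROOF. In (i) we have εK ≥ K^(1−α), so d ≤ ⌈1/(1 − α)⌉.

For (ii), choose ε so that εK is a power of two with logarithm Θ(√(log K log log K)). Then d = O(√(log K/log log K)), and (6.5) is 2^(O(√(log K log log K))). An algorithm for EMCP₀ also solves EMCPε, so Theorem 6.2 applies. ∎

Part (ii) also limits routing over several paths. With K shortest path computations, one obtains K paths such that each constraint is met by at least one of them. Unless FPT = W[1], no polynomial time algorithm always achieves this with K^(1−β) paths for a fixed β > 0, even when a single path would suffice. Indeed, one of those paths would meet at least K^β constraints.

## 7. CONCLUSIONS

We have studied how many of K additive QoS constraints can be enforced in polynomial time, when K is part of the input and DMCPε is feasible. A sum metric enforces more than εK of them. For constant ε < 1/2, no constant-factor improvement beyond 1/(1 − ε) is possible unless P = NP. Unless FPT = W[1], the guarantee is optimal up to polylogarithmic factors when ε ≥ K^(−α) with α < 1, and only K^(o(1)) constraints can be enforced without slack.

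Two questions remain. For ε = 0, there is a gap between the single constraint enforced by Algorithm 1 and the bound 2^(O(√(log K log log K))). We also do not know whether the K^(o(1)) bound follows from P ≠ NP alone.

## APPENDIX

### A. Proof of Lemma 3.5

Suppose that q distinct polynomials of degree less than a each have at least q/4 points in Z. Select exactly q/4 such points from each. For y ∈ Z, let c(y) be the number of polynomials for which y was selected. Then Σ c(y) = q²/4.

Two distinct polynomials share at most a − 1 points, so

Σ c(y)² ≤ q²/4 + q(q − 1)(a − 1) < aq².

By the Cauchy–Schwarz inequality, q⁴/16 ≤ |Z| · Σ c(y)² < |Z| · aq². This contradicts |Z| ≤ q²/(16a). ∎

### B. Proof of Lemma 3.6

Throughout, a₀ is a sufficiently large constant.

*Hashing and extraction.* Since N ≤ 2^(a²), we can name the vertices of X by distinct strings of a² bits. Let Q = 2^(9a). Regard the name of v as the coefficient list of a polynomial over F_Q, and let h_z(v) be its value at z ∈ F_Q. Two distinct vertices have the same value for fewer than a² choices of z.

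Write q = 2^ℓ. Apply Lemma 3.4 with input length a² ≥ 4ℓ and γ = 1/(32a), and identify its outputs with the points of F_q². Put T = pD. Since D ≤ (32a³)^c and p ≤ a, we have 16p²T ≤ a^b for a suitable constant b.

*The network.* Let V_1, …, V_p be the classes of X. The network B has three levels. The first two follow the construction of Marx [14].

1. B is the series composition of Q *sections*, one for each z ∈ F_Q.
2. Section z is the parallel composition of *routes*, one for each tuple (τ_1, …, τ_p) ∈ F_Q^p.
3. A route is a series of bundles, one for each pair i < j. The bundle has one edge for each edge uv of X with u ∈ V_i, v ∈ V_j, h_z(u) = τ_i and h_z(v) = τ_j. This edge *carries* the vertices u and v.

Delete every route that has an empty bundle. A multicolored clique v_1, …, v_p gives a surviving route in every section, namely the one with τ_i = h_z(v_i). So if some section becomes empty, we conclude that there is no such clique.

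The network has at most Q^(p+1)N² ≤ 2^(18a²)N² = N^(O(1)) edges, and it can be built in N^(O(1)) time.

*The masses.* Put R = D·Q·p(p − 1), so that R ≤ a^b·2^(9a) ≤ 2^(10a). For an edge e that carries u and v, define

μ_e(y) = |{(w, j) : w ∈ {u, v}, 1 ≤ j ≤ D, Ext(w, j) = y}| / R.

Each edge has total mass 2D/R, and every source-destination path has Qp(p − 1)/2 edges. This proves (i).

If there is a multicolored clique, some path carries only its p vertices. The mass of this path lies on at most pD = T points. This proves (ii).

*Spreading.* Suppose that there is no multicolored clique, and fix a source-destination path ρ. Counted with multiplicity, ρ carries Qp(p − 1) vertices. Let ν be the distribution of a uniformly random one of these occurrences. Then μ_ρ is the distribution of Ext(v, j), where v is drawn from ν and j is uniform.

Put r = 2p²q⁴ and A = {v : ν(v) > 1/r}, so that |A| < r. The number of z for which h_z is not injective on A is at most

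a²r²/2 ≤ 2a⁶ · 2^(8a) ≤ Q/2.

Consider a section z for which h_z is injective on A. Suppose that every vertex carried by ρ in this section lies in A. The carried vertices from V_i all have the same hash value τ_i, so they are all one vertex v_i. The bundles of the route then show that v_1, …, v_p form a multicolored clique, which is a contradiction.

So at least Q/2 sections carry a vertex outside A, and

ν(vertices outside A) ≥ (Q/2)/(Qp(p − 1)) ≥ 1/(2p²).  (B.1)

Let ν′ be ν conditioned on lying outside A. By (B.1), ν′ gives each vertex probability at most 2p²/r = q^(−4). Let μ′ be the distribution of Ext(v, j) when v is drawn from ν′. By Lemma 3.4, μ′ is within total variation distance γ of uniform.

Each point with μ′(y) < 1/(2q²) contributes more than 1/(2q²) to this distance. There are therefore at most 2γq² = q²/(16a) such points. By (B.1), every other point satisfies

μ_ρ(y) ≥ μ′(y)/(2p²) ≥ 1/(4p²q²).

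This proves (iii). ∎
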